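# THE NUMBER OF ORACLE ROUNDS NEEDED TO MAKE AN INEQUALITY MINIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeroslow makes a valid inequality for a bounded integer program minimal by lowering its $n$ improvable coefficients one after another. We consider randomized methods that see the program only through an optimization oracle on these $n$ variables. For general integer variables, whose bounds may be exponential in $n$, no stage can be saved: $n$ rounds are needed, for any prescribed number of parallel calls per round. If a call may lift $k$ coefficients simultaneously, exactly $\lceil n/k\rceil$ rounds are needed. If the room left in each coefficient need only be halved, and polynomially many calls per round are allowed, the number of rounds is $n^{1/3}$ up to logarithmic factors. This last lower bound holds for 0-1 variables.

**Key Words**

1. Integer programming.
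2. Minimal inequalities.
3. Lifting.
4. Oracle complexity.

---

Our principal result (Theorem 5) is that Jeroslow's procedure for producing a minimal inequality uses exactly the least possible number of stages, among methods that treat a bounded general integer program as a black box. We also determine, up to logarithmic factors, how many stages approximate minimality requires (Theorems 7 and 8).

Section 1 defines the oracle and proves two general lemmas. Section 2 treats exact minimality, and Section 3 treats approximate minimality.

Jeroslow's paper [6] contains both a test and a construction. The test, extended to unbounded rational programs by Blair [1], consists of one identity for each column, and these can all be checked at once. The construction visits the columns in turn, as in sequential lifting [10], and each step depends on those before it. Two well-known ways to shorten it are simultaneous lifting [12] and sequence-independent lifting [5], [11]. The latter takes one stage but need not give a minimal inequality. We show how far any black-box shortcut can go.

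The known hardness results for lifting, such as [4], concern the cost of computing the coefficients. Here every optimization is free, and only dependence among the optimizations is charged. We know of no earlier bound of this kind for minimal inequalities. The nearest results concern parallel search and parallel optimization [2], [3], [7], [9], and are compared with ours after the proofs.

## Section 1: Slack Functions and Queries

Consider a consistent, bounded system with finitely many variables,

$$\text{(P)}\qquad \sum_{a\in A} m_at_a+\sum_{b\in B}p_br_b=d,\qquad t\ge0\text{ and integer},\quad r\ge 0,$$

in which each variable is positive in some solution. Let

$$V(t,r)=\sum_{a\in A}\pi_at_a+\sum_{b\in B}\sigma_br_b\ \ge\ \pi_0 \tag{1}$$

be valid, and call a solution *tight* if it gives equality. By [6, Theorem 9 and Corollary 10], (1) is minimal if and only if each variable is positive in some tight solution. For an integer column this says $\pi_a+G(d-m_a)=\pi_0$, where $G$ is the value function.

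Let $N\subseteq A$ have $n\ge2$ elements, and suppose that the variables outside $N$ already pass this test. From now on $t$ denotes only the part of a solution indexed by $N$. The *slack function* $s(t)$ is the least value of $V-\pi_0$ among solutions with this part. Its domain is finite, and minima over $t$ are taken in that domain.

Lowering each $\pi_a$, $a\in N$, by $y_a$ gives a valid inequality exactly when

$$y\cdot t\le s(t)\quad\text{for all }t. \tag{2}$$

We then call $y$ *valid*, and call $t$ *tight for $y$* if equality holds. The valid $y\geq0$ form a polytope $Y$. The room left in coefficient $a$ at $y\in Y$ is

$$w_a(y)=\max\{\lambda\mid y+\lambda e_a\in Y\}=\min\{(s(t)-y\cdot t)/t_a\mid t_a\ge1\}. \tag{3}$$

It is nonincreasing in $y$. The lowered inequality is minimal exactly when $w(y)=0$, that is, when the supports of the tight vectors cover $N$. We then call $y$ *minimal*. Jeroslow's procedure starts at $0$ and replaces $y$ by $y+w_a(y)e_a$ for each $a$ in turn.

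We allow two kinds of query.

**A selection query** is a linear order on all pairs $(t,z)\in Z_+^N\times R$ in which $(t,z)$ precedes $(t,z')$ whenever $z<z'$. The answer is the first pair of the form $(t,s(t))$.

Thus one query minimizes any function of $t$ and $s(t)$ that is nondecreasing in $s(t)$, under arbitrary side conditions on $t$, and returns a minimizer. Examples are the lifting problem (3), the search for a most violated constraint in (2), and the evaluation of $G(d-m_a)$, $a\in N$, after any change of the coefficients in $N$.

**A $k$-section query** is an affine subspace of $R^N$ of dimension at most $k$. The answer is the set of all its valid points. Thus one query solves completely a simultaneous lifting problem in $k$ coefficients.

A *method* submits queries in rounds and then outputs a vector $y$. Its queries may depend on random choices and on the answers of earlier rounds. Its computation is unrestricted, but it has no other access to the program. In particular, it does not read the constraint matrix or vary the coefficients outside $N$.

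The first lemma lets us specify a program by its slack function.

**Lemma 1:** Let $s$ be a nonnegative integer-valued function on a finite subset of $Z_+^N$, with $s(0)=0$. Then $s$ is the slack function of a valid inequality for a bounded pure integer program in which every variable outside $N$ is positive in a tight solution. The size of the program is polynomial in that of any Boolean circuit that recognizes the domain and computes $s$.

**Proof:** The usual encoding of gates by linear constraints gives a bounded system of equations, in nonnegative integer variables $(t,z,u)$, whose solutions project onto the pairs $(t,s(t))$. For each variable $x$, add a copy $x'$ and the equation $x-x'=0$. Then add a padding variable and a last equation, stating that all the variables sum to a sufficiently large constant $J\ge3$. The columns are now distinct. Take (1) to be $z\ge0$.

For each column $m_a$ with $a\notin N$, add the column $d-m_a$ with coefficient $-\pi_a$. In the last row, new columns have entry $J-1$ and old columns have entry $1$. Hence a solution using $d-m_a$ consists of one unit of it and one unit of an old column, which must be $m_a$. This solution is tight and has $t=0$. So the slack function is $s$, and every variable outside $N$ occurs in a tight solution. Q.E.D.

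Both lower bounds use the following standard simulation argument (compare [7], [9]).

**Lemma 2:** Let $\omega_1,\dots,\omega_L$ be random, let the slack function $s_\ell$ be determined by $\omega_1,\dots,\omega_\ell$, and put $s=s_L$. Suppose that, for $1\le \ell\le L-k+1$, every permitted query determined by $\omega_1,\dots,\omega_{\ell-1}$ has the same answer for $s$ and $s_{\ell+k-1}$, except with probability at most $\gamma$.

Let a deterministic method use $\rho\le L/k$ rounds of $q$ queries. Then, except with probability at most $\rho q\gamma$, its output on $s$ equals a vector determined by $\omega_1,\dots,\omega_{\rho k}$.

**Proof:** Run the method with round $i$ answered according to $s_{ik}$. By induction, the queries in round $i$ of this run are determined by $\omega_1,\dots,\omega_{(i-1)k}$, and its output by $\omega_1,\dots,\omega_{\rho k}$. Except with probability at most $\rho q\gamma$, all its answers are also correct for $s$. In that case it coincides with the true run. Q.E.D.

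For a fixed distribution of programs, a bound on the success probability of deterministic methods also applies to randomized methods, by conditioning on their random choices.

## Section 2: Exactly Minimal Inequalities

We build a random slack function with $n$ levels. The essential constraints of level $\ell$ involve $\ell$ variables. Two of them that differ only in the position of their smallest weight cannot both be tight, because level $\ell+1$ divides that weight between the two positions at slightly lower cost. This forces every minimal $y$ to reach level $n$. However, level $\ell+1$ is visible only near a tie in level $\ell$, and the location of the ties is random.

**The vectors.** Fix a positive integer $K$ and put

$$M_1=4^{n-1}K,\qquad I_i=\{4^{n-i}K+j\mid j=0,\dots,K-1\}\quad(2\le i\le n).$$

Consider sequences $\mu=(\mu_1,\dots,\mu_j)$, $1\le j\le n$, with $\mu_1=M_1$ and $\mu_i\in I_i$ for $i\geq 2$. They satisfy $\mu_i>2\mu_{i+1}$, so the nonzero entries of the $n$-vector

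$$u(\mu)=(\mu_1-\mu_2,\ \dots,\ \mu_{j-1}-\mu_j,\ \mu_j,\ 0,\dots,0)$$

are strictly decreasing. Let $T$ be the set of all rearrangements of all these vectors. Each $t\in T$ has coordinate sum $M_1$ and determines its sequence $\mu$. Also $n!\le|T|\le n!\,nK^{n-1}$.

Choose $M_i\in I_i$ uniformly, for $2\le i\le n$. Let $T_\ell$ consist of those $t\in T$ whose sequence begins with $M_1,\dots,M_\ell$. Thus $T=T_1\supset\dots\supset T_n$. The *level* of $t$ is the largest $\ell$ with $t\in T_\ell$.

**The costs.** Put

$$H=KM_1|T|^2,\qquad \Delta_\ell=(20nHM_1^2)^{\,n-\ell}.$$

Choose $\xi^1,\dots,\xi^n$ uniformly in $\{H+1,\dots,2H\}^N$. All choices are independent, and $\omega_\ell=(M_\ell,\xi^\ell)$. Define the positive integer vectors

$$c^\ell=4H\Delta_1\mathbf 1-\sum_{i\le\ell}\Delta_i\xi^i .$$

On the domain $T\cup\{0\}$, set $s_\ell(0)=0$ and

$$s_\ell(t)=\min\{c^i\cdot t\mid i\le\ell,\ t\in T_i\},\qquad s=s_n .$$

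A vector of level $\ell$ has $s(t)=c^\ell\cdot t$, and $s=s_\ell$ outside $T_{\ell+1}$.

Let $\ell<j$. Since $\sum_{i>\ell}\Delta_i<2\Delta_{\ell+1}$, we have, for all $a,a'\in N$,

$$H\Delta_{\ell+1}<(c^\ell-c^j)_a<4H\Delta_{\ell+1},\qquad |(c^\ell-c^j)_a-(c^\ell-c^j)_{a'}|<2H\Delta_{\ell+1}. \tag{4}$$

Writing $\eta_\ell=4HM_1\Delta_{\ell+1}$, we obtain

$$0<(c^\ell-c^j)\cdot t<\eta_\ell\quad(t\in T),\qquad \Delta_\ell=5nM_1\eta_\ell. \tag{5}$$

Let $x_{[1]}\ge\dots\ge x_{[n]}$ be the sorted coordinates of $x\in R^N$. The largest inner product of $x$ with a rearrangement of $u(\mu)$, where $\mu$ has length $j$, is

$$\sum_iu_i(\mu)x_{[i]}=M_1x_{[1]}-\sum_{i<j}\mu_{i+1}(x_{[i]}-x_{[i+1]}).$$

Extending $\mu$ cannot increase this quantity. Therefore

$$g_\ell(x):=\max_{t\in T_\ell}x\cdot t=M_1x_{[1]}-\sum_{i<\ell}M_{i+1}(x_{[i]}-x_{[i+1]}). \tag{6}$$

A vector $y$ is valid for $s_\ell$ if and only if $g_i(y-c^i)\le0$ for all $i\le\ell$.

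**Lemma 3:** If $y$ is minimal for $s$, then some vector of level $n$ is tight for $y$.

**Proof:** Let $t$ be tight and of level $\ell<n$. Put $x=y-c^\ell$ and $\theta=x_{[\ell]}-x_{[\ell+1]}$. Then $x\cdot t=0=g_\ell(x)$. By validity at level $\ell+1$, together with (4) and (6),

$$0\ge g_{\ell+1}(y-c^{\ell+1})\ge g_{\ell+1}(x)+M_1H\Delta_{\ell+1}=-M_{\ell+1}\theta+M_1H\Delta_{\ell+1}.$$

Since $M_1>2M_{\ell+1}$, it follows that

$$\theta>2H\Delta_{\ell+1}. \tag{7}$$

In particular, the set $N_\ell$ of positions of the $\ell$ largest coordinates of $x$ is well defined. It depends on $y$ and $\ell$, but not on $t$.

Obtain $x'$ from $x$ by adding $\theta$ to every coordinate outside $N_\ell$. The $\ell$ largest values are unchanged, so

$$0=g_\ell(x')\ge x'\cdot t=\theta\sum_{a\notin N_\ell}t_a .$$

Hence $t$ is supported in $N_\ell$.

Suppose that tight vectors occur at two levels $\ell<j<n$. By (4) and (7), the coordinates of $y-c^j=x+(c^\ell-c^j)$ in $N_\ell$ still exceed all the others. Thus $N_\ell\subset N_j$. Consequently one set of at most $n-1$ indices supports all tight vectors of level below $n$. Since the tight vectors cover $N$, one of them has level $n$. Q.E.D.

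**Lemma 4:** Let $k\ge1$ and $\ell+k-1\le n$. A selection query or $k$-section query determined by $\omega_1,\dots,\omega_{\ell-1}$ has the same answer for $s$ and $s_{\ell+k-1}$, except with probability at most $2/K$.

**Proof:** We may assume $\ell+k\le n$. Condition on $\omega_1,\dots,\omega_{\ell-1}$ and $M_\ell$. This fixes the query and the sets $T_1,\dots,T_\ell$.

*Case 1: A selection query.*

Let $t\in T_\ell$ and $t'\in T\cup\{0\}$ be distinct. Call them *close* if $(t',s_\ell(t'))$ lies between $(t,c^\ell\cdot t-\eta_\ell)$ and $(t,c^\ell\cdot t)$ in the order.

There is an integer vector $v$ with $v\cdot t\ne0$, $v\cdot t'=0$ and $\|v\|_1\le M_1$. If $t'=0$, take a suitable unit vector. Otherwise $t$ and $t'$ have equal sums and so are not parallel, and we take $v=t'_be_a-t'_ae_b$ with $t_at'_b\neq t_bt'_a$.

Adding a nonzero integer multiple of $v$ to $\xi^\ell$, within its range, leaves $s_\ell(t')$ unchanged and moves $c^\ell\cdot t$ by at least $\Delta_\ell>\eta_\ell$. Hence each progression $\xi+Zv$ contains at most one value of $\xi^\ell$ for which the pair is close. At most $\|v\|_1H^{n-1}$ progressions meet the range of $\xi^\ell$, as one sees by counting their last points in it. So the pair is close with probability at most $M_1/H$. Some pair is close with probability at most $|T|^2M_1/H=1/K$.

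Let $(t^*,s_\ell(t^*))$ be the answer for $s_\ell$. It is independent of $M_{\ell+1}$, so $t^*\in T_{\ell+1}$ with probability at most $1/K$.

Suppose that neither event occurs, and let $j\ge\ell$. Outside $T_{\ell+1}$, and in particular at $t^*$, we have $s_j=s_\ell$. For $t\in T_{\ell+1}$, the pair $(t^*,s_\ell(t^*))$ precedes $(t,c^\ell\cdot t)$. As no pair is close, it precedes $(t,c^\ell\cdot t-\eta_\ell)$, and hence by (5) it precedes $(t,s_j(t))$. So the answer is the same for all $j\ge\ell$.

*Case 2: A $k$-section query $F$.*

Suppose that some $y\in F$ is valid for $s_{\ell+k-1}$ but not for $s$. Then $g_j(y-c^j)>0$ for some $j\ge\ell+k$. With $x=y-c^\ell$, (5) and (6) give

$$-\eta_\ell<g_j(x)\le g_{\ell+k}(x)\le g_\ell(x)\le0,$$

$$x_{[\ell]}-x_{[\ell+k]}\le g_\ell(x)-g_{\ell+k}(x)<\eta_\ell .$$

List $N$ as $a_1,\dots,a_n$ in decreasing order of $x$. For $0\le i\le k$, let $t^i$ carry the first $\ell-1$ entries of $u(M_1,\dots,M_\ell)$ at $a_1,\dots,a_{\ell-1}$, the entry $M_\ell$ at $a_{\ell+i}$, and zeros elsewhere. Then

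$$|t^i\cdot x|=|g_\ell(x)-M_\ell(x_{[\ell]}-x_{[\ell+i]})|<2M_1\eta_\ell. \tag{8}$$

Now fix a listing of $N$, and thus the $t^i$, before $\xi^\ell$ is drawn. Since $\dim F\le k$, there is a combination $v=\sum_i\alpha_it^i$, with $\max_i|\alpha_i|=1$, such that $v\cdot y$ has a constant value $\kappa$ on $F$. If (8) holds for some $y\in F$, then by (5)

$$|\kappa-v\cdot c^\ell|<2(k+1)M_1\eta_\ell<\Delta_\ell/2 .$$

The coordinate of $v$ at $a_{\ell+i}$ is $\alpha_iM_\ell$, so some coordinate of $v$ has absolute value at least $1$. Given the other coordinates of $\xi^\ell$, at most one value of this coordinate satisfies the last inequality. Summing over the listings bounds the probability by $n!/H\le1/K$. Q.E.D.

**Theorem 5:** Let $n\ge2$, $1\le k\le n$, $q\ge1$ and $0<\beta<1$.

1) For every program of Section 1, a minimal $y$ can be found in $\lceil n/k\rceil$ rounds of one $k$-section query each.

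2) There is a distribution of bounded pure integer programs on which every randomized method, using fewer than $\lceil n/k\rceil$ rounds of $q$ selection or $k$-section queries, finds a minimal $y$ with probability at most $\beta$. These programs have size polynomial in $n$ and $\log(q/\beta)$, and their variables in $N$ are bounded by $4^{n-1}\lceil 2nq/\beta\rceil$.

In particular, for $k=1$, the $n$ stages of Jeroslow's procedure cannot be reduced to $n-1$.

**Proof:** 1) Divide $N$ into $\lceil n/k\rceil$ blocks of size at most $k$, and start at $y=0$. For each block, query the subspace through $y$ in which only that block varies. Move to a valid point of it that is at least $y$ and has the largest coordinate sum. Then $w$ vanishes on the block, and continues to do so as $y$ increases.

2) Use the construction above with $K=\lceil2nq/\beta\rceil$. The numbers involved have $O(n^2\log(nK))$ bits. Membership in $T$ and the value of $s$ are computed by sorting, comparing tail sums, and taking an inner product. Lemma 1 therefore supplies programs of the stated size.

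Let a deterministic method use $\rho<\lceil n/k\rceil$ rounds, so that $\rho k<n$. By Lemmas 2 and 4, except with probability at most $2\rho q/K$, its output equals a vector $y$ determined by $\omega_1,\dots,\omega_{n-1}$. By Lemma 3, this $y$ is minimal only if $y\cdot t=c^n\cdot t$ for some $t\in T$. For each $t$ this has probability at most $1/H$ over the choice of $\xi^n$. The probability of success is thus at most

$$2(n-1)q/K+|T|/H\le 2nq/K\le\beta .$$

Q.E.D.

The idea of hiding successive layers at decreasing scales is not new. Chakrabarty, Graur, Jiang and Sidford [2] use it to show that submodular minimization with polynomially many queries needs nearly $n$ rounds. Nemirovski [9] proved an earlier round lower bound for convex minimization. In those problems a prescribed function must be minimized, whereas here any maximal point of $Y$ is acceptable, so their bounds do not apply. Lemma 3 is what makes all maximal points hard to reach at once.

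## Section 3: Nearly Minimal Inequalities

Call $y\in Y$ *$\varepsilon$-minimal* if $w_a(y)\le\varepsilon w_a(0)$ for all $a\in N$. For a 0-1 variable, $w_a(y)$ is exactly the amount by which $\pi_a+G(d-m_a)$ exceeds $\pi_0$ for the lowered inequality. All queries in this section are selection queries.

We use the following result [3, Theorem 1.2]. Let $f:R^n\to R$ be convex and $1$-Lipschitz for $\|\cdot\|_\infty$, with a minimizer in $[-1,1]^n$. Then a randomized algorithm finds a point whose value is within $\delta$ of the minimum, using $\tilde O(n^{1/3}\delta^{-2/3})$ rounds and $\tilde O(n\delta^{-2})$ subgradient queries. The tilde hides powers of $\log(n/\delta)$. When $f$ can also be evaluated, keeping the best of $j$ parallel runs reduces the failure probability to $2^{-\Omega(j)}$.

Fix a nonempty $U\subseteq N$. Let $\Gamma(x)$ be the geometric mean of the $x_a$, $a\in U$. For $y\in Y$ put

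$$X(y)=\{x\in R_+^U\mid y+x\in Y\},\qquad \Gamma^*(y)=\max_{x\in X(y)}\Gamma(x).$$

With $w=w(y)$, the convex set $X(y)$ contains each $w_ae_a$, $a\in U$, and its points satisfy $x_a\le w_a$. Therefore

$$\Gamma(w)/n\le\Gamma^*(y)\le\Gamma(w). \tag{9}$$

**Lemma 6:** Suppose that $w_a(y)>0$ on $U$. Using $\tilde O(n^{1/3})$ rounds and $j\cdot\tilde O(n)$ queries, one can find, except with probability $2^{-\Omega(j)}$, a point $y'\ge y$ of $Y$ such that

$$\Gamma^*(y')\le\tfrac12\Gamma^*(y),\qquad w_a(y')\ge\tfrac13w_a(y)\quad(a\in U).$$

**Proof:** Compute $w=w(y)$ in one round. For $u\in R^U$ define

$$\lambda(u)=\max_t\frac{\sum_{a\in U}t_aw_ae^{u_a}}{s(t)-y\cdot t},\qquad f(u)=\ln\lambda(u)-\frac1{|U|}\sum_{a\in U}u_a .$$

The maximum is over those $t$ whose support meets $U$, and their denominators are positive by (3). The function $\ln\lambda$ is a maximum of logarithms of sums of exponentials. So $f$ is convex and $2$-Lipschitz for $\|\cdot\|_\infty$. One query, minimizing the reciprocal ratio, gives $f(u)$ and a subgradient.

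The point $x(u)=(w_ae^{u_a}/\lambda(u))_{a\in U}$ is the last point of $X(y)$ on its ray, and

$$\Gamma(x(u))=\Gamma(w)e^{-f(u)}.$$

Let $x^*$ maximize $\Gamma$ on $X(y)$. First-order optimality gives $\sum_{a\in U}x_a/x_a^*\le|U|$ throughout $X(y)$. Taking $x=w_ae_a$ shows that $w_a/n\le x^*_a\le w_a$. Hence $f$ has the minimizer $u_a=\ln(x^*_a/w_a)$ in $[-\ln n,0]^U$.

Apply the quoted algorithm to $f(u\ln n)/(2\ln n)$, with $\delta=\ln(4/3)/(2\ln n)$. It yields $x\in X(y)$ with $\Gamma(x)\ge\frac34\Gamma^*(y)$. Put $y'=y+\frac23x$.

The geometric mean is concave and homogeneous, and hence superadditive. So every $x'\in X(y')$ satisfies

$$\Gamma(x')\le\Gamma(\tfrac23x+x')-\tfrac23\Gamma(x)\le\tfrac12\Gamma^*(y).$$

Finally, $\frac23x+\frac13w_ae_a\in X(y)$ by convexity, which gives the second inequality. Q.E.D.

**Theorem 7:** Let $0<\varepsilon\le1/2$. For every program of Section 1, a randomized method finds an $\varepsilon$-minimal $y$, with probability at least $2/3$, in

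$$n^{1/3}(\log n)^{O(1)}\log(1/\varepsilon)$$

rounds of $n(\log(n/\varepsilon))^{O(1)}$ queries.

**Proof:** Start at $y=0$ and proceed in phases. A phase fixes

$$U=\{a\mid w_a(y)>\varepsilon w_a(0)\},$$

stops if $U$ is empty, and otherwise applies Lemma 6 to this set $J=\lceil7\ln(n/\varepsilon)\rceil$ times.

Assume that these applications succeed, and let $\tau_a=w_a(y)/w_a(0)$, $a\in U$, at the end of the phase. By (9) and Lemma 6,

$$\Gamma(\tau)\le n2^{-J},\qquad \tau_a>\varepsilon3^{-J}\quad(a\in U).$$

If at least half of the $\tau_a$ still exceeded $\varepsilon$, then $\Gamma(\tau)>\varepsilon3^{-J/2}$, and so $(2/\sqrt3)^J<n/\varepsilon$. This is impossible, since $\ln(2/\sqrt3)>1/7$.

Thus each phase at least halves $U$, and Lemma 6 is used $O(\log n\cdot\log(n/\varepsilon))$ times in all. Taking $j$ to be a sufficiently large multiple of the logarithm of this number makes the total failure probability at most $1/3$. Q.E.D.

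The potential $\Gamma$ is Nash's bargaining objective [8], and the logarithmic change of variables is the usual one of geometric programming. They allow us to call the algorithm of [3] only at low accuracy, so that the dependence on $1/\varepsilon$ is logarithmic.

**Theorem 8:** Let $q\ge n$, and suppose that

$$L=\left\lfloor\left(\frac{n}{290\ln q}\right)^{1/3}\right\rfloor\ge2 .$$

There is a distribution of bounded pure integer programs, of size polynomial in $n$ and with 0-1 variables in $N$, on which every randomized method using $L-2$ rounds of $q$ queries finds a $\frac12$-minimal $y$ with probability at most $1/q$.

**Proof:** Put $D=\lceil144L\ln q\rceil$ and $m=2LD$, so that $Lm\le n$. Choose disjoint $m$-element sets $S_1,\dots,S_L\subseteq N$ uniformly, and let $\omega_\ell=S_\ell$. Identify 0-1 vectors with subsets of $N$, and define

$$s_\ell(t)=\min\Big\{|t|,\ \min_{i\le\ell}\big(iD+|t\setminus S_i|\big)\Big\},\qquad s=s_L .$$

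Lemma 1 supplies the programs. Writing $y(S)=\sum_{a\in S}y_a$, we have

$$Y=\{y\in[0,1]^N\mid y(S_i)\le iD,\ i=1,\dots,L\}. \tag{10}$$

Indeed, these upper bounds follow from (2) for singletons and for the $S_i$, and they imply (2) for every $t$.

Suppose that a function $h$ on $m$-subsets of a fixed set changes by at most $1$ when one element is exchanged. For a uniform $m$-subset $S$, exposing the elements one at a time and applying Azuma's inequality gives

$$\Pr\big[\,|h(S)-Eh|\ge D/3\,\big]\le2e^{-D^2/(18m)}\le2q^{-4}. \tag{11}$$

We verify the hypothesis of Lemma 2 with $k=1$. Condition on $S_1,\dots,S_{\ell-1}$, which fixes the query. Each $S_j$ with $j\geq\ell$ is then a uniform $m$-subset of the remaining indices. Restrict the query's order to pairs with $t\subseteq N$ and $z\in\{0,\dots,n\}$. For a nonempty initial segment $Q$ of this order, put

$$h_Q(S)=\max\{z-|t\setminus S|\ :\ (t,z)\in Q\}.$$

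Inequality (11) applies to $h_Q$. Let $Q^+$ be the shortest segment with $Eh_{Q^+}\ge(\ell+\frac12)D$. It exists, because the pair $(\emptyset,n)$ contributes the value $n$. Let $Q^-$ be $Q^+$ without its last pair. Except with probability at most $2Lq^{-4}$,

$$h_{Q^+}(S_\ell)\ge\ell D,\qquad h_{Q^-}(S_j)<jD\quad(j>\ell), \tag{12}$$

where the second condition is void if $Q^-$ is empty.

By the first condition, $Q^+$ contains a pair $(t,z)$ with $z\ge s_\ell(t)$, and so it contains the answer for $s_\ell$. Since $s\le s_\ell$, the answer for $s$ comes no later. If it came earlier, it would be a pair $(t,s(t))\in Q^-$. The second condition would then give $s(t)=s_\ell(t)$, contradicting the definition of the answer for $s_\ell$. Hence Lemma 2 applies with $\gamma=2Lq^{-4}$.

Next let $y$ be $\frac12$-minimal. By (10), each $a\in S_L$ has $w_a(0)=1$ and

$$w_a(y)=\min\{1-y_a,\ LD-y(S_L)\}\le\tfrac12 .$$

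If $y(S_L)<LD-\frac12$, then all these $y_a$ are at least $\frac12$, which gives the contradiction $y(S_L)\ge m/2=LD$. Therefore

$$y(S_L)-y(S_{L-1})\ge D-\tfrac12>\tfrac23D. \tag{13}$$

For $y\in[0,1]^N$ determined by $S_1,\dots,S_{L-2}$, the two sums in (13) have the same conditional mean. By (11), such a $y$ satisfies (13) with probability at most $4q^{-4}$. Lemma 2 now bounds the probability of success by

$$2L(L-2)q^{-3}+4q^{-4}\le 2L^2q^{-3}\le1/q .$$

Q.E.D.

The hidden partition with increasing budgets in (10) is due to Karp, Upfal and Wigderson [7], who use it against methods that find a matroid basis by independence tests. What is added here is the choice of $s$, which keeps the partition hidden from every selection query, and the treatment of fractional, approximate outputs.

**Corollary 9:** Fix $0<\varepsilon\le1/2$ and $C\ge2$, and allow $n^C$ selection queries per round. The worst-case number of rounds needed to find an $\varepsilon$-minimal $y$ with probability at least $2/3$ lies between $\Omega((n/\log n)^{1/3})$ and $n^{1/3}(\log n)^{O(1)}$, both for 0-1 and for general integer variables. For $\varepsilon=0$ and general integer variables, it is exactly $n$.

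**Proof:** Theorems 7 and 8 give the first assertion. The second follows from part 2) of Theorem 5 with $k=1$, since each step of Jeroslow's procedure is one selection query. Q.E.D.

The proof of Theorem 5 more than halves the smallest weight at each level, and so needs variables with exponentially large bounds. For exact minimality with 0-1 variables and polynomially many queries, our results give the lower bound $\Omega((n/\log n)^{1/3})$ and the upper bound $n$. We have not determined the true order in that case.
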